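\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\Rr}{\mathscr{R}}
\newcommand{\Hn}{\mathsf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\DeclareMathOperator\E{E}
\let\P\relax
\DeclareMathOperator\P{P}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\LARGE \bf A $D^{3/2}$ Law for Two Descriptions of Positive Binary Markov Sources at Low Hamming Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the low-distortion asymptotics of the two-description rate-distortion region, under Hamming distortion, for binary Markov sources of finite order with positive transition probabilities. The fair coin is a special case. Let the side distortions $D_1,D_2$ tend to zero with a fixed ratio, and let $D^*=2\sqrt{D_1D_2(D_1+D_2)}$. At central distortion $D_0\le D^*$, the least sum rate exceeds the sum of the two Shannon lower bounds by $D^*-D_0\log(eD^*/D_0)+o(D^*)$ nats. We also find the limit of the whole region at this scale. It does not depend on the source, and it is attained by the Zhang--Berger scheme. The main step is a new converse, which holds in the same regime for arbitrary binary sources and block lengths. As an application, we evaluate in this regime the optimum to which the universal algorithm of Jalali and Weissman converges.
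\end{abstract}

\section{INTRODUCTION}

Consider a binary file that is sent in two packets, either of which may be lost. Each packet alone should reproduce all but a small fraction of the bits, and the two together should reproduce the file exactly, or almost exactly. The first requirement already forces each packet to be at least as long as an optimal lossy description. How much longer must the packets be because of the second? This is the low-distortion case of the binary {\it multiple description} (MD) problem.

The binary MD problem goes back at least to \cite{WWZ}. The standard inner bounds are those of El Gamal--Cover \cite{EGC} and Zhang--Berger \cite{ZB87}. For memoryless sources the region is known when there is no excess sum rate \cite{BZ83}, \cite{Ahlswede}, but that case does not allow both side distortions to be small. Outer bounds for the fair coin with excess rate are given in \cite{ZB87}, \cite{ZB95}, \cite{SSC}, and in general they do not meet the inner bounds. Brolin, Chen and Liu \cite{BCL} recently showed that the Zhang--Berger region is tight for certain list reconstruction problems, and is not tight for a certain ternary source.

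For continuous sources the low-distortion case is well understood. Ozarow \cite{Ozarow} solved the memoryless Gaussian problem, and Zamir \cite{Zamir} showed that at high resolution his region, shifted by the differential entropy, describes smooth memoryless sources under squared error. For discrete sources with memory, multi-letter characterizations are available \cite{FE}, \cite{JW}. Jalali and Weissman \cite{JW} gave a universal algorithm that converges to the optimum, and ran it on a binary Markov source at small distortions. They had no optimal value with which to compare the outcome. They also noticed that the two side reconstructions almost never erred in the same position.

In this paper, we find that optimum as the side distortions tend to zero with a fixed ratio, for a class of sources containing all binary Markov chains of finite order with positive transition probabilities. For example, with both side distortions equal to $D$ and zero central distortion, the least sum rate is
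\begin{equation}\label{eq:headline}
2\bar H(\mathbf X)-2h(D)+2\sqrt2\,D^{3/2}+o(D^{3/2})\quad\text{nats},
\end{equation}
where $\bar H(\mathbf X)$ is the entropy rate and $h$ is the binary entropy function. We obtain the full tradeoff between the two rates and the central distortion to this precision. We also prove that codes within $O(D^{3/2})$ of the optimum must have asymptotically disjoint side errors. To our knowledge, even the exponent in \eqref{eq:headline} was not known for the fair coin. The results are asymptotic, and do not give the exact region at any fixed positive distortion.

The coding scheme is that of \cite{ZB87}, \cite{ZB95} (see also \cite{ZDCS}), carried over to sources with memory by means of Gray's low-distortion theorem \cite{Gray}. The new part is the converse. A standard method \cite{Ozarow}, \cite{SSC} conditions on a noisy version of the source. For the fair coin with zero central distortion, noise of crossover probability $q$ gives $R_1+R_2\ge 2\log2+h(q)-2h(D+q-2Dq)$, which improves on the Shannon bounds only at order $D^2$. We add noise too, but then resample the source word so that one description is unchanged, and study the new errors seen by the other decoder. The resampling is a conditionally independent copy, as in \cite{ZY}. To charge rate for the new errors we use displacement concavity of entropy on the hypercube, in the spirit of \cite{OV}, \cite{GRST}, \cite{Samson}.

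The paper is organized as follows. Section \ref{sec:notation} fixes notation. Section \ref{sec:example} treats a sparse memoryless source, which shows where the exponent $3/2$ comes from. Section \ref{sec:MD} states the limit region and the converse. Section \ref{sec:universal} applies them to universal MD coding, and Section \ref{sec:future} lists open questions. The main proofs are in the appendices.

\section{NOTATION}\label{sec:notation}

Logarithms are natural. For $x,y,w\ge0$ and $\lambda>0$, let $\psi(x)=x\log x$ and
\[
m(x,y)=\psi(x+y)-\psi(x)-\psi(y),\qquad
\kappa(w\|\lambda)=w\log\frac w\lambda-w+\lambda,\qquad
\kappa^+(w\|\lambda)=\kappa(\min(w,\lambda)\|\lambda).
\]
These three functions are nonnegative and homogeneous of degree one, and $m$ is nondecreasing in each argument.

We identify binary words of length $n$ with subsets of $[n]=\{1,\dots,n\}$, so that $\oplus$ is both addition modulo two and symmetric difference. The {\it density} of a random set $F$ is $\|F\|=\E|F|/n$, and $\Hn=H/n$ denotes entropy per symbol. If $F\subseteq\Omega$ are random sets, then
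\begin{equation}\label{eq:count}
\Hn(F|\Omega)\le m(\|F\|,\|\Omega\setminus F\|)\le\|F\|\log\frac{e\|\Omega\|}{\|F\|}.
\end{equation}
Indeed, the middle term is the cross-entropy per symbol with respect to the law that includes each element of $\Omega$ independently with probability $\|F\|/\|\Omega\|$. The relative entropy of the law of $F$ with respect to the i.i.d.\ Bernoulli$(p)$ law is
\begin{equation}\label{eq:KL}
\KL_p(F)=-n\log(1-p)+\E|F|\log\frac{1-p}{p}-H(F)\ge0 .
\end{equation}

A code of length $n$ maps the source word $X$ to descriptions $M_1=f_1(X)$ and $M_2=f_2(X)$. We write $M=(M_1,M_2)$. The reconstructions are $Y=g_1(M_1)$, $Z=g_2(M_2)$ and $W=g_0(M)$, and their error sets are
\[
A=X\oplus Y,\qquad B=X\oplus Z,\qquad C=X\oplus W .
\]
For a stationary source $\mathbf X$, let $\Rr^{\rm B}$ be the closure of the set of $(R_1,R_2,D_1,D_2,D_0)$ for which some code has at most $e^{nR_i}$ values of $M_i$ and satisfies $\|A\|\le D_1$, $\|B\|\le D_2$, $\|C\|\le D_0$. Its points are called achievable. Since codes can be concatenated, $\Rr^{\rm B}$ is convex.

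Throughout, $a_1,a_2>0$ are fixed, $\e\to0$, and
\begin{equation}\label{eq:scale}
D_i=a_i\e^2,\qquad \ell_i=\log\frac{1-D_i}{D_i},\qquad i=1,2 .
\end{equation}

\section{SIMPLE EXAMPLE}\label{sec:example}

Before turning to sources with memory, consider an i.i.d.\ source with probability $p$ of a one, where $D_1,D_2\ll p\ll1$. Let each side decoder err only by missing some of the ones, and let the central decoder take the union of the two reconstructions.

This code has two costs. An optimal lossy code at distortion $D_i$ would also produce false ones, with density about $D_ip$, and forbidding them costs about $D_ip$ nats. Two independent codes would miss the same one with density about $D_1D_2/p$, and forbidding this costs about $D_1D_2/p$ nats. The total $(D_1+D_2)p+D_1D_2/p$ has minimum $2\sqrt{D_1D_2(D_1+D_2)}$ over $p$.

The following theorem makes this precise, and lets the three forbidden events occur with densities $w_j\e^3$. It will be used in Appendix B. For $c>0$, let
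\begin{equation}\label{eq:lambda}
\lambda_0=a_1a_2/c,\qquad\lambda_1=a_1c,\qquad\lambda_2=a_2c .
\end{equation}

\begin{theorem}\label{thm:example}
Let $c>0$ and $w_0,w_1,w_2\ge0$, and suppose that
\begin{equation}\label{eq:generators}
r_1\ge\kappa(w_1\|\lambda_1),\qquad r_2\ge\kappa(w_2\|\lambda_2),\qquad
r_1+r_2\ge\sum_{j=0}^2\kappa(w_j\|\lambda_j),\qquad a_0\ge\sum_{j=0}^2w_j .
\end{equation}
Then, for the i.i.d.\ Bernoulli$(c\e)$ source, the distortions $(D_1,D_2,a_0\e^3)$ are achievable with rates $R_i=h(c\e)-h(D_i)+(r_i+o(1))\e^3$.
\end{theorem}

\begin{proof}
In this proof $N,Y,Z$ are single bits. By \cite{EGC}, for any joint law in which $N$ has the source distribution, the reconstructions $Y$, $Z$ and $Y\vee Z$ are achievable if
\[
R_1\ge I(N;Y),\qquad R_2\ge I(N;Z),\qquad R_1+R_2\ge I(N;Y)+I(N;Z)+I(Y;Z|N).
\]
Take the law
\[
\begin{array}{c|cccccc}
NYZ&100&010&001&011&101&110\\ \hline
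\text{probability}&w_0\e^3&w_1\e^3&w_2\e^3&0&D_1-(w_0+w_1)\e^3&D_2-(w_0+w_2)\e^3
\end{array}
\]
with the remaining mass on $111$ and $000$, so that $\P(N=1)=c\e$. The distortions are $D_1$, $D_2$ and $(w_0+w_1+w_2)\e^3$.

The mutual information of two bits is the sum over the four cells of $\kappa(x\|y)$, where $x$ is the probability of the cell and $y$ is its probability under independence. The difference $|x-y|$ is the same in all four cells, and $\kappa(x\|y)\le(x-y)^2/y$.

For the pair $(N\oplus Y,Y)$, the cell $(1,1)$ has $x=w_1\e^3$ and $y\sim\lambda_1\e^3$. In the other cells $y$ is at least of order $\e^2$, so they contribute $O(\e^4)$. Hence
\[
I(N;Y)=h(c\e)-h(D_1)+I(N\oplus Y;Y)=h(c\e)-h(D_1)+\e^3\kappa(w_1\|\lambda_1)+o(\e^3),
\]
and similarly for $Z$. In $I(Y;Z|N)$, the cell $100$ has probability $w_0\e^3$, against $(\lambda_0+o(1))\e^3$ under conditional independence. The other cells contribute $O(\e^4)$ in the same way. Thus $I(Y;Z|N)=\e^3\kappa(w_0\|\lambda_0)+o(\e^3)$.
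\end{proof}

\section{MULTIPLE DESCRIPTION PROBLEM AT LOW DISTORTION}\label{sec:MD}

To reduce a general source to the example, quantize it at distortion $c\e$, place the quantized word in both descriptions, and code the sparse residual. We show that, for the following sources, no code does better at order $\e^3$.

Say that $\mathbf X$ satisfies {\it Gray's condition} if there is $p_0\in(0,1/2)$ such that, for every $n$, the law of $X^n$ is an output law of the memoryless binary symmetric channel with crossover probability $p_0$. Every stationary binary Markov chain of finite order with positive transition probabilities satisfies it. This fact goes back to \cite{Gray}, and a short proof is included in Appendix B.

\subsection{The limit region:}

Let $\Rr_\e$ be the set of $(r_1,r_2,a_0)$ such that
\[
\big(\bar H(\mathbf X)-h(D_1)+r_1\e^3,\ \bar H(\mathbf X)-h(D_2)+r_2\e^3,\ D_1,\ D_2,\ a_0\e^3\big)\in\Rr^{\rm B}.
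\]
By the Shannon lower bound, $\Rr_\e\subseteq[0,\infty)^3$. For $\g_1,\g_2,\alpha>0$, let $\g_0=\min(\g_1,\g_2)$ and $\phi_j=\g_j(1-e^{-\alpha/\g_j})$, $j=0,1,2$, and define
\begin{equation}\label{eq:Lambda}
\Lambda(\g_1,\g_2,\alpha)=2\sqrt{\phi_0a_1a_2(\phi_1a_1+\phi_2a_2)} .
\end{equation}
Let $\Rr_0$ be the set of $(r_1,r_2,a_0)$ such that
\[
\g_1r_1+\g_2r_2+\alpha a_0\ge\Lambda(\g_1,\g_2,\alpha)\qquad\text{for all }\g_1,\g_2,\alpha>0 .
\]

\begin{theorem}\label{thm:main}
Let $\mathbf X$ be a binary stationary ergodic source.
\begin{enumerate}
\item If points of $\Rr_\e$ converge along a sequence $\e\to0$, then their limit lies in $\Rr_0$.
\item If $\mathbf X$ satisfies Gray's condition, then every point of $\Rr_0$ is the limit, as $\e\to0$, of points of $\Rr_\e$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

\begin{corollary}\label{cor:sum}
Let $\mathbf X$ be a binary stationary ergodic source satisfying Gray's condition, let $D_1,D_2$ be as in \eqref{eq:scale}, and let $D^*=2\sqrt{D_1D_2(D_1+D_2)}$. Uniformly in $D_0\ge0$, the least achievable sum rate is
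\[
2\bar H(\mathbf X)-h(D_1)-h(D_2)+\kappa^+(D_0\|D^*)+o(D^*).
\]
\end{corollary}

\begin{proof}
Write $D^*=\lambda^*\e^3$, and first let $D_0=a_0\e^3$ with $a_0$ fixed. Take $c=\sqrt{a_1a_2/(a_1+a_2)}$, so that $\sum_j\lambda_j=\lambda^*$, and $w_j=\lambda_j\min(1,a_0/\lambda^*)$. Then \eqref{eq:generators} can be met with $r_1+r_2=\kappa^+(a_0\|\lambda^*)$. Appendix B shows that such points lie in $\Rr_0$, so the upper bound follows from part 2 of Theorem \ref{thm:main}.

The optimal pairs $(r_1,r_2)$ are therefore bounded. By part 1, their limit points satisfy
\[
r_1+r_2\ge\sup_{\alpha>0}\big[(1-e^{-\alpha})\lambda^*-\alpha a_0\big]=\kappa^+(a_0\|\lambda^*).
\]
Finally, the least value of $r_1+r_2$ is nonnegative and nonincreasing in $a_0$, and its limit is continuous and vanishes for $a_0\ge\lambda^*$. Hence the convergence is uniform.
\end{proof}

{\bf Remark:} Taking $D_0=0$ and $D_1=D_2$ gives \eqref{eq:headline}. The quantity $D^*$ has two meanings at this order. It is the price in nats of zero central distortion, and it is the smallest central distortion that comes at no price.

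\subsection{The converse:}

For any code and any law of $X$ on $\{0,1\}^n$, define
\begin{equation}\label{eq:delta}
\delta_1=-\log(1-D_1)+\ell_1\|A\|-\Hn(X|M_1),\qquad
\delta_2=-\log(1-D_2)+\ell_2\|B\|-\Hn(X|M_2).
\end{equation}
By \eqref{eq:KL}, applied given $M_i$, we have $\delta_i\ge0$. If decoder $i$ has distortion exactly $D_i$, then $\delta_i=\Hn(M_i)-\Hn(X)+h(D_i)$ is the excess over the Shannon lower bound.

\begin{theorem}\label{thm:converse}
For each $\e$ in a sequence tending to zero, take any block length, any law of the binary word $X$, and any code. Suppose that $\delta_1$, $\delta_2$ and $\|C\|$ are $O(\e^3)$. Then, for all fixed $\g_1,\g_2,\alpha>0$,
\begin{equation}\label{eq:converse}
\g_1\delta_1+\g_2\delta_2+\alpha\|C\|\ge\big(\Lambda(\g_1,\g_2,\alpha)-o(1)\big)\e^3 .
\end{equation}
Moreover, $\|A\|\sim D_1$, $\|B\|\sim D_2$ and $\|A\cap B\|=o(\e^2)$.
\end{theorem}

The proof of Theorem \ref{thm:converse} occupies Appendix A.

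\section{UNIVERSAL MULTIPLE DESCRIPTION CODING}\label{sec:universal}

The algorithm of \cite{JW} minimizes a weighted sum of three empirical entropies and three distortions, with weights $\g_1,\g_2,\g_0$ and $\alpha_1,\alpha_2,\alpha_0$. When $\g_0=\min(\g_1,\g_2)$, Theorems 2--4 of \cite{JW} identify its limiting cost with
\[
\mu=\min_{(R_1,R_2,D_1',D_2',D_0')\in\Rr^{\rm B}}\big[\g_1R_1+\g_2R_2+\alpha_1D_1'+\alpha_2D_2'+\alpha_0D_0'\big].
\]
We can now evaluate $\mu$ when the side distortions are heavily weighted. Define the cost of a code to be
\[
\g_1\Hn(M_1)+\g_2\Hn(M_2)+\alpha_1\|A\|+\alpha_2\|B\|+\alpha_0\|C\| .
\]

\begin{corollary}\label{cor:universal}
Let $\mathbf X$ be a binary stationary ergodic source satisfying Gray's condition. Fix $\g_1,\g_2,\alpha_0>0$, and let $\alpha_i=\g_i\ell_i$ for $i=1,2$. Then, as $\e\to0$,
\[
\mu=\sum_{i=1}^2\g_i\big[\bar H(\mathbf X)+\log(1-D_i)\big]+\big(\Lambda(\g_1,\g_2,\alpha_0)+o(1)\big)\e^3 .
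\]
Any codes of cost at most $\mu+O(\e^3)$ satisfy $\|Y\oplus Z\|\sim\|A\|+\|B\|\sim D_1+D_2$.
\end{corollary}

\begin{proof}
We have $\ell_iD_i-h(D_i)=\log(1-D_i)$. Appendix B shows that $\Lambda$ is the infimum over $\Rr_0$ of the corresponding linear form. So part 2 of Theorem \ref{thm:main} gives the upper bound on $\mu$.

The cost of a code equals
\[
\sum_{i=1}^2\g_i\big[\Hn(X)+\log(1-D_i)+\delta_i\big]+\alpha_0\|C\|,
\]
and $\Hn(X)\ge\bar H(\mathbf X)$. Hence codes of cost at most $\mu+O(\e^3)$ satisfy the hypothesis of Theorem \ref{thm:converse}. Codes of cost at most $\mu+\e^4$ exist, so \eqref{eq:converse} gives the lower bound. The last claim follows from $\|Y\oplus Z\|=\|A\|+\|B\|-2\|A\cap B\|$.
\end{proof}

{\bf Remark:} In the first simulation of \cite{JW}, the side distortions were $0.0505$ and $0.0483$, and the two reconstructions were at distance $0.0966$. Corollary \ref{cor:universal} shows that, in the low-distortion limit, every nearly optimal code has this near equality in the triangle inequality. We make no numerical claim about the parameter values of that simulation.

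\section{FUTURE DIRECTIONS}\label{sec:future}

We showed that, for binary stationary ergodic sources satisfying Gray's condition, the Zhang--Berger scheme is optimal through order $D^{3/2}$ when the side distortions are small and comparable. It remains open whether it is exactly optimal below some positive distortion, as the Berger--Tung scheme is for two-terminal coding of full-support memoryless sources \cite{CSX}. Other natural questions concern larger alphabets, more than two descriptions, and sources that violate Gray's condition.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix A: Proof of Theorem \ref{thm:converse}}

We begin with two lemmas. The first is the place where we use that both descriptions are functions of the same word.

\begin{lemma}\label{lem:cell}
Let $\Xi$ be jointly distributed with $X$. If $\Xi$ determines $M_1$, then
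\[
\Hn(\Xi|M_2)-\Hn(X|M_2)=\Hn(\Xi|X)-\Hn(X|\Xi,M).
\]
The same holds with the indices $1$ and $2$ exchanged.
\end{lemma}

\begin{proof}
Both $\Xi$ and $X$ determine $M_1$. Subtracting $\Hn(M_1|M_2)$ from both terms on the left gives $\Hn(\Xi|M)-\Hn(X|M)$. This equals $\Hn(\Xi|X,M)-\Hn(X|\Xi,M)$, and $X$ determines $M$.
\end{proof}

The second lemma says that if one random set is obtained from another by adding recognizable points, then they cannot both be close to the same product law. It is a version, for nested sets, of the displacement inequalities in \cite{GRST}, \cite{Samson}. Its cost function is the one in the concentration inequalities of \cite{Talagrand}, \cite{Dembo}. We give a direct proof. For $\theta,u\in[0,1]$, let
\[
\xi_\theta(u)=(1-\theta)\psi(1-u)-\psi\big(1-(1-\theta)u\big).
\]
As a function of $u$ it is continuous and convex, with $\xi_\theta(0)=\xi_\theta'(0)=0$. In particular it is nonnegative.

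\begin{lemma}\label{lem:transport}
Let $F\subseteq G$ be random subsets of $[n]$. There is a pair $\bar F\subseteq G$ with the same two marginal laws such that, with $u_i=\P(i\in G\setminus\bar F\,|\,G)$,
\[
(1-\theta)\KL_p(F)+\theta\,\KL_p(G)\ge\sum_{i=1}^n\E\xi_\theta(u_i)\qquad\text{for all }\theta\in[0,1],\ p\in(0,1).
\]
\end{lemma}

\begin{proof}
Let $S$ be any random set, with indicators $S_i$ of means $p_i$. Let $\tilde S$ keep each element of $S$ independently with probability $\theta$. Since $\tilde S_i$ can be generated from the output of an erasure channel with input $S_i$,
\[
I(\tilde S_i;\tilde S^{i-1})\le I(\tilde S_i;S^{i-1})\le\theta I(S_i;S^{i-1}).
\]
Summing over $i$ gives
\begin{equation}\label{eq:thin}
H(\tilde S)\ge\theta H(S)+\sum_i[h(\theta p_i)-\theta h(p_i)]
=\theta H(S)-\psi(\theta)\E|S|+\sum_i\xi_{1-\theta}(p_i).
\end{equation}

Among nested pairs with the given marginals, choose $(\bar F,G)$ to maximize $H(\bar F,G)$. Let $s=\E|G\setminus\bar F|$. Form $K$ by adding to $\bar F$ each element of $G\setminus\bar F$ independently with probability $\theta$. Let $F'-K-G'$ be the Markov chain in which $(F',K)$ and $(K,G')$ have the laws of $(\bar F,K)$ and $(K,G)$. Then $F'\subseteq K\subseteq G'$. By maximality and \eqref{eq:count},
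\[
H(\bar F,K)+H(K,G)-H(K)=H(F',G')+H(K|F',G')\le H(\bar F,G)+s\,h(\theta).
\]
Apply \eqref{eq:thin} to $G\setminus\bar F$, first given $\bar F$ with parameter $\theta$, and then given $G$ with parameter $1-\theta$:
\begin{align*}
H(K|\bar F)&\ge\theta H(G|\bar F)-s\,\psi(\theta),\\
H(K|G)&\ge(1-\theta)H(\bar F|G)-s\,\psi(1-\theta)+\sum_i\E\xi_\theta(u_i).
\end{align*}
The last three inequalities combine to give
\[
H(K)\ge(1-\theta)H(F)+\theta H(G)+\sum_i\E\xi_\theta(u_i).
\]
Since $\E|K|=(1-\theta)\E|F|+\theta\E|G|$, the lemma follows from $\KL_p(K)\ge0$.
\end{proof}

\medskip
{\it Conventions}: We now assume the hypothesis of Theorem \ref{thm:converse}. Let $L=\log(1/\e)$, so that $\ell_i=2L+O(1)$. Since $\Hn(X|M_1)\le h(\|A\|)$, we have $\delta_1\ge D_1\kappa(x\|1)$ with $x=\|A\|/D_1$. Hence $\|A\|\sim D_1$, and likewise $\|B\|\sim D_2$. Let
\[
C_0=C\cap A\cap B,\qquad C_1=C\cap(A\setminus B),\qquad C_2=C\cap(B\setminus A).
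\]
It suffices to prove the theorem along subsequences on which $\|C_j\|/\e^3$ converges to some $w_j$ for each $j$. Put $\Psi_j(s)=\psi(w_j+s)-\psi(w_j)$.

Fix $t>0$. Implied constants may depend on $t,a_1,a_2$ and on the constants in the hypothesis, but not on $n$. By \eqref{eq:count}, if $F\subseteq\Omega$ and $\|\Omega\|=O(\e^j)$, then for some constant $b$,
\begin{equation}\label{eq:price}
\Hn(F|\Omega)\le(3-j)L\|F\|+\|F\|\log\frac{b\,\e^3}{\|F\|}.
\end{equation}
The last term is always at most $O(\e^3)$, and it is $o(\e^3)$ if $\|F\|=o(\e^3)$. We use \eqref{eq:price} with $j=0,2,3$.

For any random word $V$ jointly distributed with $X$, let
\begin{align*}
\Delta_1(V)&=-\log(1-D_1)+\ell_1\|V\oplus Y\|-\Hn(V|M_1),\\
\Delta_2(V)&=-\log(1-D_2)+\ell_2\|V\oplus Z\|-\Hn(V|M_2).
\end{align*}
These are conditional versions of \eqref{eq:KL}, divided by $n$, so they are nonnegative. Also $\Delta_i(X)=\delta_i$. The symbols $M_1,M_2,Y,Z,W,A,B,C$ always refer to the original word $X$.

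\medskip
{\it Step 1: Adding noise}. Given $X$, let $T$ contain each position outside $A\cup B\cup C$ independently with probability $t\e^3$. Put
\[
q=\|T\|=t\e^3(1-O(\e^2)),\qquad V=X\oplus T,\qquad\sigma_i=\Delta_i(V),\qquad\eta_i=\Hn(X|V,M_i).
\]
Then $V\oplus Y=A\cup T$, $V\oplus Z=B\cup T$ and $\Hn(T|X)=q\log(e/q)+o(\e^3)$. By the chain rule,
\begin{equation}\label{eq:eta}
\eta_i=\Hn(T|X)+\Hn(X|M_i)-\Hn(V|M_i)=q\log\frac{eD_i}{q}-\delta_i+\sigma_i+o(\e^3).
\end{equation}
On the other hand, $\eta_i=\Hn(T|V,M_i)$, and $T$ lies in both $V\oplus Y$ and $V\oplus Z$. So \eqref{eq:count} gives $\eta_i\le q\log(eD_i/q)+o(\e^3)$. Hence
\begin{equation}\label{eq:sigma}
0\le\sigma_i\le\delta_i+o(\e^3),\qquad\eta_i=qL+O(\e^3).
\end{equation}
Put $\sigma_0=\delta_1+\delta_2-\sigma_1-\sigma_2$.

\medskip
{\it Step 2: Resampling with the first description fixed}. We first reveal the few noise positions that can be guessed from $(V,M_1)$. Suppose that some unqueried position has conditional probability greater than $L^{-2}$ of lying in $T$, given $(V,M_1)$ and the previous answers. Query whether the least such position lies in $T$, and repeat until there is none. Let $J$ be the transcript, and let $T_J$ be the set of queried positions found in $T$.

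An answer that is positive with probability $p>L^{-2}$ has entropy $h(p)\le p\log(eL^2)$. Therefore $\Hn(J|V,M_1)\le\|T_J\|\log(eL^2)$. Applying \eqref{eq:price} to $T\setminus T_J\subseteq V\oplus Y$, we get
\[
\eta_1\le\|T_J\|\log(eL^2)+L(q-\|T_J\|)+O(\e^3).
\]
By \eqref{eq:sigma}, $\|T_J\|=O(\e^3/L)$, and so $\Hn(J|V,M_1)=o(\e^3)$.

Let $X'$ be a conditionally independent copy of $X$ given $(V,M_1,J)$, and let $S=X'\oplus V$. Then $f_1(X')=M_1$, $S\subseteq A\cup T$ and $\|S\|=q$. Since $(X,T)$ determines $(V,M_1,J)$,
\begin{equation}\label{eq:HS}
\Hn(S|X,T)=\Hn(X|V,M_1,J)=\eta_1-o(\e^3).
\end{equation}
On queried positions $S$ agrees with $T$, which avoids $C$. Given $(X,T)$, any other position lies in $S$ with probability at most $L^{-2}$. Thus
\begin{equation}\label{eq:SC}
\|S\cap C\|\le L^{-2}\|C\|=O(\e^3/L^2).
\end{equation}

Split $S$ into $S^+=S\cap(A\setminus B)$ and $S^-=S\setminus S^+\subseteq B\cup T$. Put $V^+=V\oplus S^+$ and $\tau=\Delta_2(V^+)$. Then $V^+\oplus Z$ is the disjoint union of $B$, $T$ and $S^+$.

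We apply Lemma \ref{lem:cell} to $\Xi=(V^+,S^-)$, which determines $X'$ and hence $M_1$. First,
\[
\Hn(\Xi|M_2)-\Hn(X|M_2)\le\ell_2(2q-\|S^-\|)+\delta_2-\tau+\Hn(S^-|V^+\oplus Z).
\]
Second, given $X$, the variables $\Xi$ and $(T,S)$ determine each other, because $T=(V^+\oplus X)\setminus A$. By \eqref{eq:eta} and \eqref{eq:HS},
\[
\Hn(\Xi|X)=q\log\frac{e^2D_1}{q^2}-\delta_1+\sigma_1+o(\e^3).
\]
Third, $(V^+,M)$ determines $Y\oplus Z$ and the sets
\[
\{i:V_i^+\ne Y_i=Z_i=W_i\}=T\cup C_0,\qquad
\{i:V_i^+=Y_i\ne Z_i=W_i\}=(S^+\setminus C)\cup C_2 .
\]
To recover $X$, it suffices to identify $T$ in the first set, $S^+\setminus C$ in the second, and $S^+\cap C$ in $Y\oplus Z$. By \eqref{eq:count}, \eqref{eq:price} and \eqref{eq:SC},
\[
\Hn(X|\Xi,M)\le\e^3\big[m(t,w_0)+m(t,w_2)\big]+o(\e^3).
\]
Since $m(t,w_j)=\Psi_j(t)-\psi(t)$, Lemma \ref{lem:cell} yields
\[
\delta_1+\delta_2-\sigma_1-\tau\ge\e^3\big[t\log(e^2a_1a_2^2)-\Psi_0(t)-\Psi_2(t)\big]
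+\Big\{\ell_2\|S^-\|-\Hn(S^-|V^+\oplus Z)\Big\}-o(\e^3).
\]
The left side is at most $O(\e^3)$. By \eqref{eq:price}, the term in braces is at least $L\|S^-\|-O(\e^3)$. Hence
\begin{equation}\label{eq:Sminus}
\|S^-\|=O(\e^3/L).
\end{equation}
A second use of \eqref{eq:price} now shows that the term in braces is at least $-o(\e^3)$. Therefore
\begin{equation}\label{eq:first}
\sigma_0+\sigma_2-\tau\ge\e^3\big[t\log(e^2a_1a_2^2)-\Psi_0(t)-\Psi_2(t)\big]-o(\e^3).
\end{equation}

\medskip
{\it Step 3: Recoupling}. For each value of $M_2$, apply Lemma \ref{lem:transport} to the conditional law of $V\oplus Z\subseteq V^+\oplus Z$, with $p=D_2$. Use the resulting coupling to draw a word $\bar V$ given $(V^+,M_2)$, conditionally independently of all earlier variables. Then $(\bar V,M_2)$ has the law of $(V,M_2)$. The set $\bar S=\bar V\oplus V^+$ satisfies
\[
\bar S\subseteq B\cup T\cup S^+,\qquad\|\bar S\|=\|S^+\|=q-o(\e^3).
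\]
With $u_i=\P(i\in\bar S\,|\,V^+,M_2)$, we have for every $\theta\in[0,1]$
\begin{equation}\label{eq:recouple}
(1-\theta)\sigma_2+\theta\tau\ge\frac1n\sum_i\E\xi_\theta(u_i).
\end{equation}

\medskip
{\it Step 4: The added errors are recognizable}. We claim that $\bar S$ lies almost entirely in $S^+\cup C_2$:
\begin{equation}\label{eq:visible}
\|\bar S\cap(S^+\cup C_2)\|=q-o(\e^3).
\end{equation}
To prove this we resample again, now with the second description fixed. We show that a failure of \eqref{eq:visible} would violate Lemma \ref{lem:cell} at order $L\e^3$, so errors of order $\e^3$ are harmless in this step.

Draw $X''$ from the conditional law of $X$ given $(V,M_2)$, evaluated at $(\bar V,M_2)$, conditionally independently of all earlier variables. Then $(X'',\bar V,M_2)$ has the law of $(X,V,M_2)$. In particular $f_2(X'')=M_2$, and $S''=X''\oplus\bar V$ satisfies
\begin{equation}\label{eq:Spp}
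S''\subseteq\bar V\oplus Z=(B\cup T\cup S^+)\setminus\bar S,\qquad\|S''\|=q,\qquad\Hn(S''|X,T,S,\bar V)=\eta_2 .
\end{equation}
The set $\Gamma=T\cup S\cup C$ is determined by $(X,T,S)$ and has density $O(\e^3)$. Describe $S''\cap\Gamma$ inside $\Gamma$, and $S''\setminus\Gamma$ inside $\bar V\oplus Z$. This gives $\eta_2\le L(q-\|S''\cap\Gamma\|)+O(\e^3)$. By \eqref{eq:sigma},
\begin{equation}\label{eq:Gamma}
\|S''\cap\Gamma\|=O(\e^3/L).
\end{equation}

Let $Q=\bar S\cup S''$. This is a disjoint union, so $\|Q\|=\|S^+\|+q$. Consequently
\begin{equation}\label{eq:difference}
X\oplus X''=(T\setminus Q)\cup(S^+\setminus Q)\cup(B\cap Q),\qquad
\|B\cap Q\|=\|T\setminus Q\|+\|S^+\setminus Q\| .
\end{equation}
We bound the terms of Lemma \ref{lem:cell} for $\Xi=X''$, with the indices exchanged.

First, \eqref{eq:difference} gives $\|X''\oplus Y\|-\|A\|=2\|T\setminus Q\|-2\|A\cap B\cap Q\|$. Since $\Delta_1(X'')\ge0$,
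\begin{equation}\label{eq:i}
\Hn(X''|M_1)-\Hn(X|M_1)\le4L\big(\|T\setminus Q\|-\|A\cap B\cap Q\|\big)+O(\e^3).
\end{equation}

Second, $\Hn(T|X)=3qL+O(\e^3)$, so \eqref{eq:sigma}, \eqref{eq:HS} and \eqref{eq:Spp} give $\Hn(T,S,S''|X)\ge5qL-O(\e^3)$. The pair $(X,X'')$ determines the three sets in the union in \eqref{eq:difference}, since they lie outside $A\cup B$, in $A\setminus B$, and in $B$, respectively. To recover $(T,S,S'')$, describe in turn
\begin{itemize}
\item $T\cap Q$ inside $[n]$, at cost at most $3L\|T\cap Q\|+O(\e^3)$;
\item $S\setminus(S^+\setminus Q)$ inside $A\cup T$, at cost at most $L(q-\|S^+\setminus Q\|)+O(\e^3)$;
\item $S''$ inside $T\cup S\cup(B\cap Q)$, at cost $O(\e^3)$.
\end{itemize}
Subtracting these costs, we obtain
\begin{equation}\label{eq:ii}
\Hn(X''|X)\ge L\big(3\|T\setminus Q\|+q+\|S^+\setminus Q\|\big)-O(\e^3).
\end{equation}

Third, given $M$, knowing $X$ is the same as knowing $C$. The set $C\setminus(X\oplus X'')$ lies in $X''\oplus W$, which is determined by $(X'',M)$ and has density $O(\e^3)$. The rest of $C$ consists of $C_0\cap Q$ and of the two subsets $C_2\cap Q$ and $C\cap(S^+\setminus Q)$ of $Y\oplus Z$. By \eqref{eq:price} and \eqref{eq:SC},
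\begin{equation}\label{eq:iii}
\Hn(X|X'',M)\le3L\|C_0\cap Q\|+L\|C_2\cap Q\|+O(\e^3).
\end{equation}

Insert \eqref{eq:i}--\eqref{eq:iii} in Lemma \ref{lem:cell} and divide by $L$. Since $\|T\setminus Q\|\le q$ and $C_0\subseteq A\cap B$,
\[
\|S^+\setminus Q\|\le\|C_2\cap Q\|+O(\e^3/L).
\]
By \eqref{eq:Gamma}, the same holds with $\bar S$ in place of $Q$. Hence
\[
q\ge\|\bar S\cap(S^+\cup C_2)\|=\|S^+\|-\|S^+\setminus\bar S\|+\|C_2\cap\bar S\|\ge q-o(\e^3),
\]
which is \eqref{eq:visible}.

\medskip
{\it Step 5: Combining the bounds}. Let $\Omega=S^+\cup C_2$, so that $\|\Omega\|\sim(t+w_2)\e^3$. Given $(V^+,M_2)$, the sets $\bar S$ and $\Omega$ are independent. Thus $\frac1n\sum_i\E[u_i1_{\{i\in\Omega\}}]=\|\bar S\cap\Omega\|$. In \eqref{eq:recouple}, discard the terms with $i\notin\Omega$ and apply Jensen's inequality. By \eqref{eq:visible},
\[
(1-\theta)\sigma_2+\theta\tau\ge\e^3(t+w_2)\,\xi_\theta\Big(\frac{t}{t+w_2}\Big)-o(\e^3)
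=\e^3\big[\theta\Psi_2(t)-\Psi_2(\theta t)\big]-o(\e^3).
\]
Adding $\theta$ times \eqref{eq:first} eliminates $\tau$. Step 1 is symmetric in the two descriptions, so Steps 2--4 can be repeated with their roles exchanged and with the same $\sigma_0,\sigma_1,\sigma_2$. For $i=1,2$ and $\theta\in[0,1]$, we get
\begin{equation}\label{eq:key}
\theta\sigma_0+\sigma_i\ge\e^3\big[\theta t\log(e^2a_1a_2a_i)-\theta\Psi_0(t)-\Psi_i(\theta t)\big]-o(\e^3).
\end{equation}

It remains to choose the parameters. With $\lambda_j$ as in \eqref{eq:lambda}, let $s_j=\max(\lambda_j-w_j,0)$. Then
\[
\kappa^+(w_j\|\lambda_j)=s_j\log(e\lambda_j)-\Psi_j(s_j),\qquad \lambda_0\lambda_i=a_1a_2a_i\quad(i=1,2).
\]
The function $\g_0s_0-\g_1s_1-\g_2s_2$ of $c$ is continuous, positive for small $c$, and negative for large $c$. Fix $c$ at a zero. We claim that
\begin{equation}\label{eq:kappas}
\g_1\delta_1+\g_2\delta_2\ge\e^3\sum_{j=0}^2\g_j\kappa^+(w_j\|\lambda_j)-o(\e^3).
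\end{equation}
If $s_0=0$, then all $s_j$ vanish and the claim is trivial. Otherwise take $t=s_0$ and $\theta_i=s_i/s_0$. Then $\g_1\theta_1+\g_2\theta_2=\g_0$, so $\theta_i\le1$. Inequality \eqref{eq:key} becomes
\[
\theta_i\sigma_0+\sigma_i\ge\e^3\big[\theta_i\kappa^+(w_0\|\lambda_0)+\kappa^+(w_i\|\lambda_i)\big]-o(\e^3).
\]
Multiply by $\g_i$ and sum over $i$. The left side becomes $\sum_j\g_j\sigma_j$, which is at most $\g_1\delta_1+\g_2\delta_2+o(\e^3)$ by \eqref{eq:sigma} and $\g_0\le\g_i$. This proves \eqref{eq:kappas}.

For $\g,\lambda>0$,
\begin{equation}\label{eq:legendre}
\min_{w\ge0}\big[\g\kappa(w\|\lambda)+\alpha w\big]=\min_{w\ge0}\big[\g\kappa^+(w\|\lambda)+\alpha w\big]=\g(1-e^{-\alpha/\g})\lambda ,
\end{equation}
with both minima at $w=\lambda e^{-\alpha/\g}$. Also $\|C\|\ge(w_0+w_1+w_2-o(1))\e^3$. Hence the left side of \eqref{eq:converse} is at least $(\sum_j\phi_j\lambda_j-o(1))\e^3$. By the arithmetic-geometric mean inequality,
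\begin{equation}\label{eq:amgm}
\min_{c>0}\sum_{j=0}^2\phi_j\lambda_j=\Lambda(\g_1,\g_2,\alpha).
\end{equation}
This proves \eqref{eq:converse}.

\medskip
{\it Step 6: The side errors are nearly disjoint}. Suppose that $\|A\setminus B\|\le\rho D_1$ along a subsequence, for some $\rho\in(0,1)$. For any fixed $t$, describe $S^+$ inside $A\setminus B$ and $S^-$ inside $A\cup T$. By \eqref{eq:count}, \eqref{eq:price} and \eqref{eq:Sminus},
\[
\Hn(S|X,T)\le\|S^+\|\log\frac{e\rho D_1}{\|S^+\|}+L\|S^-\|+o(\e^3)=q\log\frac{e\rho D_1}{q}+o(\e^3).
\]
Comparison with \eqref{eq:eta} and \eqref{eq:HS} gives $t\log(1/\rho)\le\limsup\delta_1/\e^3$, which is false for large $t$. Hence $\|A\setminus B\|\sim D_1\sim\|A\|$, and $\|A\cap B\|=o(\e^2)$. This completes the proof.

\renewcommand{\theequation}{B-\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix B: Proof of Theorem \ref{thm:main}}

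{\it Proof of the first part}: Suppose that points of $\Rr_\e$ converge to $(r_1,r_2,a_0)$. For each $\e$, choose a code that meets the corresponding rates and distortions to within $\e^4$. Since $\Hn(X|M_i)\ge\bar H(\mathbf X)-\Hn(M_i)$, definition \eqref{eq:delta} gives $0\le\delta_i\le(r_i+o(1))\e^3$. Also $\|C\|\le(a_0+o(1))\e^3$. By Theorem \ref{thm:converse}, $(r_1,r_2,a_0)\in\Rr_0$.

\medskip
{\it Proof of the second part}: Let $\mathscr G$ be the set of $(r_1,r_2,a_0)$ that satisfy \eqref{eq:generators} for some $c>0$ and $w_0,w_1,w_2\ge0$. For fixed $c$ and $w_j$, the least value of $\g_1r_1+\g_2r_2+\alpha a_0$ is $\sum_j[\g_j\kappa(w_j\|\lambda_j)+\alpha w_j]$. By \eqref{eq:legendre} and \eqref{eq:amgm}, its infimum over $\mathscr G$ is $\Lambda(\g_1,\g_2,\alpha)$.

The set $\mathscr G$ is closed under increasing any coordinate, so a point outside its closed convex hull is strictly separated from it by a linear form with nonnegative coefficients. Since $\mathscr G\subseteq[0,\infty)^3$, the separation survives a small increase of all coefficients. Hence $\Rr_0$ is the closed convex hull of $\mathscr G$. Each $\Rr_\e$ is convex, so the set of limits as $\e\to0$ of points of $\Rr_\e$ is closed and convex. It remains to show that this set contains $\mathscr G$.

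By Theorem \ref{thm:example}, it suffices to prove the following for $0<p\le p_0$. If a point is achievable for the i.i.d.\ Bernoulli$(p)$ source, then adding $\bar H(\mathbf X)-h(p)$ to both rates gives a point achievable for $\mathbf X$.

Gray's condition for $p_0$ implies the same condition for $p$. Using the channel input as the reconstruction shows that the rate-distortion function of $\mathbf X$ at distortion $p$ is at most $\bar H(\mathbf X)-h(p)$. Fix $\nu>0$. By the source coding theorem for stationary ergodic sources \cite{Berger}, for all large $n$ there is a quantizer $U=U(X)$ of rate at most $\bar H(\mathbf X)-h(p)+\nu$ whose residual $N=X\oplus U$ has $\|N\|\le p+\nu$. Then $\Hn(N)\ge\Hn(X|U)\ge h(p)-\nu$, and \eqref{eq:KL} gives
\[
\frac1n\KL_p(N)\le\nu\Big(1+\log\frac{1-p}{p}\Big).
\]
Marton's inequality \cite{Marton} states that any random word $N$ can be coupled with an i.i.d.\ Bernoulli$(p)$ word $N'$ so that $\|N\oplus N'\|\le\sqrt{\KL_p(N)/(2n)}$.

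The encoder draws $N'$ given $N$, applies a code for the Bernoulli source to $N'$, and appends the index of $U$ to both descriptions. Each decoder adds $U$ to its reconstruction of $N'$. Each distortion increases by at most $\|N\oplus N'\|$. This randomized code is a mixture of deterministic codes with the same rates, and $\Rr^{\rm B}$ is closed and convex. Letting $\nu\to0$ completes the proof.

\medskip
{\it Gray's condition for Markov chains}: Let $P$ be the law of $X^n$ for a stationary binary chain of order $k\ge1$ with positive transition probabilities. The ratio $\rho_j(x)=P(x\oplus\{j\})/P(x)$ is at most a constant $b\ge1$ that does not depend on $n$, $j$ or $x$. Moreover, $\rho_j(x)$ does not depend on the coordinates $x_i$ with $i<j-k$.

Let $\beta=1/(4bk)$ and $p_0=\beta/(1+\beta)$. Define
\[
P_0=P,\qquad P_j(x)=P_{j-1}(x)-\beta P_{j-1}(x\oplus\{j\}).
\]
The signed measure $(1-\beta)^{-n}P_n$ has total mass one, and the binary symmetric channel with crossover probability $p_0$ maps it to $P$. So it suffices to show that $P_n\ge0$.

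We prove by induction that $0<(1-\frac1{2k})P_{j-1}\le P_j\le P_{j-1}$. Assume this for all indices below $j$, and let $j'=\max(j-k-1,0)$. The definition of $P_{j'}$ involves flips only in coordinates on which $\rho_j$ does not depend. Thus
\[
0<P_{j-1}(x\oplus\{j\})\le P_{j'}(x\oplus\{j\})=\rho_j(x)P_{j'}(x)\le b\Big(1-\frac1{2k}\Big)^{-k}P_{j-1}(x)\le2bP_{j-1}(x).
\]
Since $2b\beta=1/(2k)$, the claim holds for $j$.

\end{document}
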